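# How many seeds does error-free percolation graph matching need in scale-free social networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the de-anonymization of two networks sampled, with a constant edge probability $s<1$, from a Chung–Lu graph with power-law exponent $2<\beta<3$ and maximum expected degree $\Theta(\sqrt n)$. We consider all *percolation algorithms*. These see only the friend lists of the users matched so far, together with the degree slice of each friend, and they irrevocably match friends of matched users. We determine how many uniformly distributed seeds, $a_0$, they need to identify $\Theta(n)$ users with no error, with high probability. Without slices, the threshold is $n^{(\beta-1)/4}$. With geometric slices of constant ratio, as used by Chiasserini, Garetto and Leonardi, the task is feasible if and only if $\log a_0\gg(\log n)^{\theta}$, where $\theta=\log 2/\log\frac{2}{\beta-2}$. With slices of relative width $o(1/\log\log n)$, it is feasible if and only if $a_0\to\infty$. The lower bounds allow unlimited computation, and the algorithms that meet them run in polynomial time.

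## I. Introduction

A person who holds accounts on two platforms tends to have many of the same friends on both. This is often enough to link the accounts after names have been removed [1]. The best known attacks start from a few users whose accounts are already linked, the *seeds*. They then repeatedly link two accounts that are friends of previously linked accounts. The number of seeds needed to sustain this process measures how much a few careless users expose everybody else.

Yartseva and Grossglauser [2] analyzed this process, called percolation graph matching (PGM), on Erdős–Rényi graphs. Korula and Lattanzi [3] studied a similar one on preferential attachment graphs. For power-law Chung–Lu graphs, Chiasserini, Garetto and Leonardi [4] introduced degree-driven matching (DDM), which divides the vertices into geometric slices according to their degree. DDM matches $\Theta(n)$ users without error from $n^{1/2+\epsilon}$ uniformly distributed seeds, or from $n^\epsilon$ seeds chosen by degree. Bringmann, Friedrich and Krohmer [5] obtained the latter bound with a quasilinear algorithm.

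The smallest number of uniform seeds that we know to suffice for an efficient, error-free algorithm in this model is of order $(\log n)^{4-\beta}$, due to Yu, Xu and Lin [6]. They leave the percolation framework by looking several hops away from unmatched vertices. With unlimited computation and full access to both graphs, a positive fraction of the users can be identified without seeds [7]. Seeds are therefore a cost of the method. We are not aware of an earlier lower bound on this cost that covers every percolation rule.

**Contribution.** We define a class of algorithms that contains PGM, DDM and the algorithm of [3]. It allows any rule for choosing the next pair from the friend lists of matched users. Its only parameter is the *resolution* $R$: consecutive slice boundaries differ by a factor of at least $1+1/R$. In the model of [4], with maximum expected degree $\Theta(\sqrt n)$ and constant $s<1$, we obtain the following requirements for matching $\Theta(n)$ users without error.

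| Degree information on unmatched users | Uniform seeds, necessary and sufficient |
|---|---|
| none | threshold at $n^{(\beta-1)/4}$ |
| bounded $R$, as in DDM | $\exp\big(\omega((\log n)^\theta)\big)$ |
| $R=o(\log\log n)$ | $\exp\big((\log n)^{\theta+o(1)}\big)$ |
| $R\gg\log\log n$ | $\omega(1)$ |

Here
$$\theta=\frac{\log 2}{\log\big(2/(\beta-2)\big)}\in(0,1).$$
For example, $\theta=1/2$ when $\beta=5/2$.

Thus the $n^{1/2+\epsilon}$ seeds of [4] can be reduced to $n^{o(1)}$ using only the information that DDM uses. No rule based on that information can reach the polylogarithmic count of [6], even if it tolerates $o(\log\log n)$ errors. Slightly thinner slices remove the obstruction: any diverging number of seeds then suffices, which improves on [6]. We also reduce the $n^\epsilon$ chosen seeds of [4], [5] to any diverging number.

Several ingredients come from earlier work. Amini and Fountoulakis [8] studied ordinary bootstrap percolation on these graphs, where wrong pairs do not exist. For infection threshold two their critical size is $n^{(\beta-1)/4}$, and they show that any diverging number of well-placed infections spreads. Our first row and our result on chosen seeds are the error-free matching counterparts of these facts. Reaching the hubs through neighbors of rapidly growing degree is the standard route to short distances in scale-free graphs [9], [10]. Our final top-down cascade follows [4], [6], [8]. The main new ingredient is an inequality that charges every correct match with a risk of error, from which the exponent $\theta$ follows.

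## II. Model and matching algorithms

### A. Basic assumptions

Fix $\beta\in(2,3)$, $s\in(0,1)$ and $w_*>0$, and put $\tau=\beta-2$. Vertex $i\in\{1,\dots,n\}$ has weight
$$w_i=w_*\Big(\frac{n}{i+i_0}\Big)^{1/(1+\tau)} .$$
Let $L=\sum_iw_i=\Theta(n)$. We choose $i_0$ so that $w_1=\Theta(\sqrt n)$ and $w_1^2\le L$.

The groundtruth graph $\mathcal G_T$ contains each edge $(i,j)$ independently with probability $p_{ij}=w_iw_j/L$. The graphs $\mathcal G_1$ and $\mathcal G_2$ retain each edge of $\mathcal G_T$ independently with probability $s$. Their vertices are renamed by two independent uniform permutations. The parameters of the model are known, but the weight attached to a name is not. The *estimated weight* $\hat w$ of a vertex in either graph is its degree divided by $s$.

A pair $[u,v]$, with $u$ in $\mathcal G_1$ and $v$ in $\mathcal G_2$, is *good* if both names denote the same vertex, and *bad* otherwise. We identify a good pair with its vertex. Unless stated otherwise, the seeds are a uniformly random set of $a_0$ good pairs. A matched pair $[u',v']$ gives a *mark* to $[u,v]$ if $(u,u')$ is an edge of $\mathcal G_1$ and $(v,v')$ is an edge of $\mathcal G_2$.

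### B. Problem definition

**Definition 1.** A *slicing of resolution* $R\ge1$ is a finite or infinite sequence $0<\alpha_1<\alpha_2<\cdots$ with $\alpha_{k+1}\ge(1+1/R)\alpha_k$. These numbers cut $[0,\infty)$ into intervals closed on the left. The *slice* of a vertex is the interval containing its estimated weight.

**Definition 2.** A *percolation algorithm* fixes a slicing and starts with the seeds matched. For every matched pair $[u,v]$, it sees the names and slices of the neighbors of $u$ in $\mathcal G_1$ and of $v$ in $\mathcal G_2$. It sees nothing else of the graphs. At each step it either stops, or irrevocably matches a pair of unmatched vertices that has at least one mark. It may use randomness and unlimited computation. It is *blind* if its slicing has only one interval.

The exact degrees of matched vertices are always visible. PGM is blind, and the algorithm of [3] has resolution 1. DDM, implemented with observed degrees as in the Appendix of [4], has bounded resolution. The multi-hop algorithm of [6] is outside the class, as are algorithms that spread marks from unmatched pairs [11].

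An algorithm *succeeds* if it matches at least $c_*n$ good pairs and no bad pair. Here $c_*>0$ is a constant of the model, supplied by Proposition 3. Our lower bounds also hold with $\sqrt n$ in place of $c_*n$.

Let $F_R$ be the smallest failure probability among percolation algorithms of resolution $R$, and $F_{\rm blind}$ the smallest among blind ones. Both are non-increasing in $a_0$, because an algorithm can ignore some of its seeds.

### C. Overview of the results

**Theorem 1 (bounded resolution).** *Fix $R\ge1$. Then $F_R\to0$ if and only if $\log a_0/(\log n)^\theta\to\infty$, and $F_R\to1$ if this ratio tends to $0$. More precisely, there are constants $c,C>0$ such that, for fixed $x>0$ and $a_0=\lceil\exp(x(\log n)^\theta)\rceil$,*
$$e^{-Cx^{1/(1-\theta)}}-o(1)\le F_R\le e^{-cx^{1/(1-\theta)}}+o(1)\qquad\text{if }x\ge C,$$
$$F_R\ge1-\frac{C}{\log(1/x)}-o(1)\qquad\text{if }x\le\tfrac12 .$$

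**Theorem 2 (growing resolution).** *Let $R\geq 1$ and the integer $b\ge0$ depend on $n$.*

*(a) Suppose that $R(b+1)=o(\log\log n)$ and $\log a_0\le(\log n)^{\theta-\epsilon}$ for a fixed $\epsilon\in(0,\theta)$. Then every percolation algorithm of resolution $R$ has probability $o(1)$ of matching $\sqrt n$ pairs of which at most $b$ are bad.*

*(b) If $R/\log\log n\to\infty$, then $F_R\to0$ if and only if $a_0\to\infty$.*

**Theorem 3 (no slices).** *If $a_0\ll n^{(\beta-1)/4}$, then $F_{\rm blind}\to1$. If $a_0\gg n^{(\beta-1)/4}$, then $F_{\rm blind}\to0$.*

All upper bounds are attained by polynomial-time algorithms.

The origin of $\theta$ can be explained informally. With few seeds no pair has two marks, so the algorithm must act on single marks. Suppose that each of $m$ matched users has a friend in a given high slice with probability $\mu$. Matching inside that slice yields about $m\mu$ good pairs and $m\mu^2$ bad ones. Avoiding errors therefore shrinks the population from $m$ to about $\sqrt m$, and the seeds last for about $\log_2\log a_0$ generations. Each generation multiplies the logarithm of the degrees by $1/\tau$. The process thus reaches degrees whose logarithm is of order $(\log a_0)^{1/\theta}$. Multiple marks appear only when this quantity is of order $\log n$.

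## III. Notation and preliminary results

Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on the model and may change from line to line. We write w.h.p. for "with probability $1-o(1)$". An edge is *double* if it belongs to both $\mathcal G_1$ and $\mathcal G_2$. Put
$$\zeta=\frac{1-\tau}{3},\qquad \delta=\frac{\min(\tau^2,1-\tau)}{200},\qquad \Delta=\sum_i\frac{w_i^2}{L^2}=\Theta\big(n^{-(1+\tau)/2}\big).$$

For $X$ a power of two, let $\mathcal V(X)=\{i:X\le w_i<2X\}$. For $w_n\le X\le w_1$, the number of weights that are at least $X$ is $n(w_*/X)^{1+\tau}-i_0+O(1)$. Hence
$$|\mathcal V(X)|=\Theta(nX^{-1-\tau})\qquad\text{for }w_*\le X\le w_1/2, \tag{1}$$
$$\#\{i:X\le w_i\le(1+\eta)X\}=O(\eta\, nX^{-1-\tau})\qquad\text{for real }X\ge1,\ \eta\ge X^{-\zeta}. \tag{2}$$
The rounding term is absorbed in (2) because $1+\tau+\zeta\le2$.

Bernstein's inequality gives, for $Y\ge1$ and in either graph,
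$$\mathbb P\big(|\hat w_i-w_i|>\max(w_i,Y)^{2/3}\big)\le Ce^{-cY^{1/3}}. \tag{3}$$
Let $\mathcal E$ be the event that no such deviation occurs for $Y=\log^4n$. It holds w.h.p.

A vertex is *borderline for $X$* if its weight is within a factor $1\pm X^{-\zeta}$ of $X$ or of $2X$. By (2), there are $O(nX^{-1-\tau-\zeta})$ such vertices. On $\mathcal E$, for $X\ge\log^5n$, any other vertex has $\hat w\in[X,2X)$ exactly when it belongs to $\mathcal V(X)$.

We next describe the neighborhood of the seeds. The union of the two graphs has edge probabilities $\sigma p_{ij}$, where $\sigma=s(2-s)$. Its edges are colored independently. Each is double with probability $\kappa_0=s/(2-s)$. It belongs to $\mathcal G_1$ only with probability $\kappa=(1-s)/(2-s)$, and likewise for $\mathcal G_2$.

Let $\mathcal F_n$ be the following random forest, with edges colored in the same way. It has $a_0$ roots, whose types are independent and uniform in $\{1,\dots,n\}$. A node of type $i$ has $\mathrm{Poisson}(\sigma w_i)$ children, each of which independently has type $j$ with probability $w_j/L$. If types are forgotten, $\mathcal F_n$ is a Galton–Watson forest with a separate offspring law at the roots.

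To *open* a vertex is to expose all its edges. The next lemma is a version of the coupling in [10].

**Lemma 1.** *Let $\Lambda\ge a_0$. Consider a procedure that opens all the seeds and then opens neighbors of opened vertices, one at a time. It halts rather than let the total opened weight exceed $\Lambda$. Its runs on the colored union graph and on $\mathcal F_n$ can be coupled to agree with probability $1-O(\Lambda^2\Delta)$.*

Let $\omega$ be a Pareto variable with $\mathbb P(\omega>y)=(w_*/y)^{1+\tau}$ for $y\ge w_*$, and let $\omega^*$ be its size-biased version. Let $\mathcal F$ be the colored Galton–Watson forest with $a_0$ roots, offspring law $\mathrm{Poisson}(\sigma\omega)$ at the roots, and offspring law $\mathrm{Poisson}(\sigma\omega^*)$ elsewhere. By the Gamma integral, these two laws satisfy
$$q^\circ_k=\Theta\big((k+1)^{-2-\tau}\big),\qquad q_k=\Theta\big((k+1)^{-1-\tau}\big). \tag{4}$$

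**Lemma 2.** *Let $a_0\le A=n^{o(1)}$ with $A\to\infty$. There is an integer*
$$g_1=\log_{1/\tau}\frac{\log n}{\log A}+O(1)$$
*such that, w.h.p., fewer than $\sqrt n$ vertices lie within distance $g_1$ of the seeds in the union graph. Moreover, the colored graph exposed by opening these vertices can be coupled to agree w.h.p. with the corresponding part of $\mathcal F$.*

Both lemmas are proved in the Appendix.

## IV. Lower bounds

### A. The risk of a single match

We first run a deterministic percolation algorithm on a colored Galton–Watson forest, observed up to a finite depth. Names are uniformly random and carry no information.

When a node $z$ is correctly matched, the algorithm receives two *lists*. The first contains the children of $z$ in $\mathcal G_1$, and the second its children in $\mathcal G_2$. The lists are in independent uniform orders, and each entry displays a slice. The double edges define a hidden partial matching $\pi_z$ between the two lists.

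Let $\nu(\ell)$ be the probability that an entry displays slice $\ell$. Let $\nu(\ell,\ell')$ be the joint law of the two slices displayed by a child that appears in both lists. Both its marginals equal $\nu$.

In each graph, the parent of a matched vertex is already matched. Hence a pair marked by a bad pair consists of children of two different nodes, and it is bad. Every good pair other than a seed therefore comes from the two lists of its correctly matched parent.

For the analysis we reveal more than the algorithm sees. After each match we reveal whether it is good. After a bad match from the lists of a correctly matched node, we reveal the partners of both entries under $\pi_z$, or their absence. We also reveal the subtrees of the two nodes involved. An entry is *settled* once its partner, or the absence of one, has been revealed. Let $\mathcal H$ denote the full history.

**Lemma 3.** *Suppose that both offspring laws are positive and satisfy $(k+1)q_{k+1}/q_k\ge\psi(d)$ whenever $k\ge d$. Suppose that, after history $\mathcal H$, the algorithm selects entries $u,v$ from the lists of a correctly matched node $z$. If the first list has length $d$ and $u$ displays slice $\ell$, then*
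$$\mathbb P([u,v]\text{ is bad}\mid\mathcal H)\ \ge\ \frac{\kappa^2}{\kappa_0}\,\psi(d)\,\nu(\ell)\ \mathbb P([u,v]\text{ is good}\mid\mathcal H).$$

*Proof.* If $u$ or $v$ is settled, its partner has already been matched to something else. The pair is then surely bad. Assume that neither is settled.

We expand over partial matchings, as in likelihood computations for correlated trees [12]. Consider list lengths $d,d'$ and a partial matching $\pi$ with $j$ edges. The node then has $k=d+d'-j$ children. There are $\binom dj\binom{d'}jj!$ matchings of this size, and they are equally likely. So the probability of $(d,d',\pi)$ is
$$\frac{q_k\,k!\,\kappa_0^{\,j}\,\kappa^{k-j}}{d!\,d'!}, \tag{5}$$
with $q^\circ$ in place of $q$ at a root. Given $(d,d',\pi)$, the subtrees of the $k$ children are independent and identically distributed.

It follows that the joint probability of $\mathcal H$ and of all the hidden matchings factorizes over the correctly matched nodes. Among matchings consistent with the settled entries, $\mathbb P(\pi_z=\pi\mid\mathcal H)$ is proportional to (5) multiplied by:

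- a factor $\nu(\ell_1,\ell_2)$ for each edge of $\pi$ between unsettled entries that display $\ell_1$ and $\ell_2$;
- a factor $\nu(\ell_1)$ for each unsettled entry that displays $\ell_1$ and is not covered by $\pi$.

Let $v$ display $\ell'$. Deleting the edge $uv$ maps the matchings that contain it injectively to matchings that do not. For a matching of positive weight, deletion multiplies the weight by
$$\frac{(k+1)q_{k+1}}{q_k}\cdot\frac{\kappa^2}{\kappa_0}\cdot\frac{\nu(\ell)\nu(\ell')}{\nu(\ell,\ell')}\ \ge\ \psi(d)\,\frac{\kappa^2}{\kappa_0}\,\nu(\ell).$$
Here we used $k\ge d$ and $\nu(\ell,\ell')\le\nu(\ell')$. Summing over the matchings that contain $uv$ proves the lemma. ∎

### B. Algorithms that use slices

**Proposition 1.** *Let $A\ge a_0$ with $A\to\infty$, and suppose that $x=\log A/(\log n)^\theta$ is bounded. The following hold for every percolation algorithm of resolution $R=R(n)$.*

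*(i) If $x\le1/2$, it matches $\sqrt n$ pairs of which at most $b$ are bad with probability at most $CR(b+1)/\log(1/x)+o(1)$.*

*(ii) It fails with probability at least $(c/R)\exp(-Cx^{1/(1-\theta)})-o(1)$.*

*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic. Take $g_1$ from Lemma 2. Since $\log2/\log(1/\tau)=\theta/(1-\theta)$, we have
$$2^{-g_1}\log A=\Theta\big(x^{1/(1-\theta)}\big). \tag{6}$$

Stop the algorithm at its $(b+1)$-th bad pair, or when it first matches a pair at depth $g_1$. By Lemma 2, at a cost of $o(1)$ in probability, we may run it on $\mathcal F$ and assume that it cannot match $\sqrt n$ pairs before reaching depth $g_1$.

Let $N_g$ be the expected number of good pairs matched at depth $g$. Let $E_g$ be the expected number of bad pairs matched from the lists of correctly matched nodes at depth $g$. Then $N_0\le A$ and $E:=\sum_gE_g\le b+1$.

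*Step 1: rare slices have small total mass.* The degree of an entry is distributed as $1+\mathrm{Poisson}(s\omega^*)$, so it equals $k$ with probability $\Theta(k^{-1-\tau})$.

Let $k$ be the least positive degree in a slice $\ell$. By Definition 1, the slice contains all degrees from $k$ to $(1+1/R)(k-1)$. Counting $k$ itself, it contains at least $k/(4R)$ degrees in $[k,2k]$. Thus $\nu(\ell)\ge ck^{-\tau}/R$.

Consequently, a slice with $\nu(\ell)\le t$ contains no positive degree below $(c/(Rt))^{1/\tau}$. This gives
$$\sum_{\ell:\,\nu(\ell)\le t}\nu(\ell)\le CRt\qquad\text{for all }t>0. \tag{7}$$

*Step 2: a recursion over generations.* Define the *cost* of an entry in a first list of length $d$ to be $d\,\nu(\ell)$, where $\ell$ is the slice it displays. Fix $\mu>0$.

Consider the moment at which a node $z$ is correctly matched. The earlier history depends on the subtree of $z$ only through the slices displayed by $z$. These are determined by its two list lengths $d,d'$. Given that history and these lengths, the slices in the first list of $z$ are therefore independent with law $\nu$. By (7), the expected number of its entries with cost at most $\mu$ is at most $d\cdot CR\mu/d=CR\mu$. Such entries contribute at most $CR\mu N_g$ to $N_{g+1}$.

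By (4), Lemma 3 applies with $\psi(d)=cd$. When the algorithm selects an entry of cost above $\mu$, the conditional probability of a good pair is thus at most $C/\mu$ times that of a bad pair. Summing over the steps, these selections contribute at most $CE_g/\mu$ to $N_{g+1}$.

We conclude that $N_{g+1}\le CR\mu N_g+CE_g/\mu$ for every $\mu>0$. In particular, all $N_g$ are finite. Optimizing over $\mu$ gives
$$N_{g+1}\le\sqrt{B\,E_g\,N_g},\qquad\text{where }B=CR\ge1. \tag{8}$$
By induction,
$$N_g\le(BE)^{1-2^{-g}}A^{2^{-g}}. \tag{9}$$

*Step 3: proof of (ii).* Take $b=0$, and let $F$ be the failure probability. Now $E$ is the probability that the stopped run matches a bad pair, so $E\le F+o(1)$. Success requires a good pair at depth $g_1$, so $1-F\le N_{g_1}+o(1)$.

If $BE\ge1$ or $F\ge1/2$, the claim holds. Otherwise (6) and (9) give
$$\tfrac12-o(1)\le\sqrt{BE}\,\exp\big(Cx^{1/(1-\theta)}\big),$$
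which yields the required lower bound on $E$.

*Step 4: proof of (i).* Let $g_0=\lceil\log_2\log A\rceil$. By (6), $g_1-g_0\ge\log_2(1/x)-O(1)$. We may assume that $\log(1/x)$ exceeds a large constant times $b+1$, since otherwise (i) is trivial. Then $g_1-g_0-b\ge\frac12\log(1/x)$.

By (9), $N_{g_0}\le eB(b+1)$. By (8), $2N_{g+1}\le N_g+BE_g$. Summing this inequality over $g\ge g_0$ gives
$$\sum_{g_0<g\le g_1}N_g\le N_{g_0}+BE\le4B(b+1).$$

A pair matched at depth $g_1$ descends from a seed through a chain of matched pairs, in which the good pairs come first. If at most $b$ pairs are bad, the chain contains at least $g_1-g_0-b$ good pairs deeper than $g_0$. Markov's inequality proves (i). ∎

Proposition 1 and monotonicity in $a_0$ give all the lower bounds in Theorem 1. Taking $A=\exp((\log n)^{\theta-\epsilon})$ gives Theorem 2(a).

If $a_0$ is bounded along a subsequence, then along it all seeds are isolated with probability bounded away from zero. This proves the necessity in Theorem 2(b).

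### C. Blind algorithms

**Proposition 2.** *If $a_0\ll n^{(1+\tau)/4}$, then $F_{\rm blind}\to1$.*

*Proof.* Choose $\Lambda\to\infty$ with $a_0\ll\Lambda\ll n^{(1+\tau)/4}$, so that $\Lambda^2\Delta\to0$. Fix an integer $T$. Run the algorithm on $\mathcal F_n$ until it has matched one bad pair or $T$ good pairs besides the seeds.

The total weight of the seeds has mean $O(a_0)$. The lists say nothing about the types of their entries. Each newly matched node therefore has type $j$ with probability $w_j/L$, and its weight exceeds $y$ with probability $O(y^{-\tau})$. So the total opened weight is w.h.p. below $\Lambda$. By Lemma 1, this run agrees w.h.p. with the run on the graph.

Both offspring laws of $\mathcal F_n$ are mixtures of Poisson laws with means at least $\sigma w_n$. Hence $(k+1)q_{k+1}/q_k\ge\sigma w_n\ge c$. Apply Lemma 3 with a single slice, so that $\nu=1$. Each match is good with conditional probability at most $1/(1+c)$. The success probability is thus at most $(1+c)^{-T}+o(1)$, and $T$ is arbitrary. ∎

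## V. Matching algorithms and analysis

Our algorithms with slices have three phases. They *climb* from the seeds to a few vertices of weight about $n^{1/2-2\delta}$. They *amplify* this set until it has polynomial size. Finally, they *cascade* over the graph. We present the phases in reverse order. Unless stated otherwise, the slice boundaries are $1,2,4,\dots$, which is allowed for every $R\ge1$.

Observed degrees depend on edges that we want to expose later. We therefore analyze an *ideal run*, which selects vertices by their true weights. It opens a matched vertex only when it uses that vertex to give marks. Its choices depend only on weights, names, seeds and exposed edges, so the edges between unopened vertices keep their original independent law. A set of correctly matched, unopened vertices is called *fresh*.

At each step we also bound the probability that the actual run departs from the ideal one. We never condition on $\mathcal E$; its complement is charged once.

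### A. The cascade

**Proposition 3.** *There are a constant $c_*>0$ and a blind continuation with the following property. Suppose that a run without errors has produced a fresh set $S\subseteq\mathcal V(W)$, where $W$ is known, $W\le n^{1/2-\delta}$ and $|S|W\ge n^{1/2+\delta/2}$. The probability that this happens and the continuation then fails is $o(1)$.*

*Proof.* Let $X_*$ be the least power of two above $(\log n)^{5/(1-\tau)}$. Let $X$ decrease through the powers of two, from the largest one not exceeding $w_1$ down to $X_*$. We maintain that all vertices of weight at least $2X$ are matched before stage $X$.

Each stage has a set of matched *witnesses* and a number $t$. It matches all pairs of unmatched vertices that have at least $t/2$ marks from the witnesses.

*Stages with $X\ge n^{1/2-\delta/4}$.* The witnesses are $S$, and $t=s^2|S|WX/L\ge cn^{\delta/4}$. An unmatched vertex of $\mathcal V(X)$ has on average at least $t$ double edges into $S$. Two distinct unmatched vertices of weight below $2X$ share on average at most $|S|(4WX/L)^2=o(t)$ groundtruth neighbors in $S$.

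*The remaining stages.* The witnesses are the matched vertices with $\hat w\le8X$ in $\mathcal G_1$. On $\mathcal E$, they include $\mathcal V(2X)$ and have weight at most $9X$. Put
$$t=\frac{s^2X}{L}\sum_{j\in\mathcal V(2X)}w_j=\Theta(X^{1-\tau})\ge c\log^5n .$$
A vertex of $\mathcal V(X)$ has on average at least $t$ double edges into $\mathcal V(2X)$. Two distinct vertices of weight below $2X$ share on average $O(X^{3-\tau}/n)=o(t)$ groundtruth neighbors of weight at most $9X$. These two counts involve only deterministic sets.

In both cases, each count is a sum of independent indicators. Chernoff's bound and a union bound show that w.h.p. all counts of the first kind are at least $t/2$, and all counts of the second kind are below $t/2$. Every stage then completes $\mathcal V(X)$ without error.

*The last stage.* Run PGM with threshold three, counting only marks from matched vertices with $\hat w\le8X_*$ in $\mathcal G_1$. On $\mathcal E$, a first error requires a copy of $K_{2,3}$ in $\mathcal G_T$ among vertices of weight at most $9X_*$. The expected number of such copies is at most $n^5(81X_*^2/L)^6=o(1)$.

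Define $D(X_*)=\mathcal V(X_*)$. For $X<X_*$, let $D(X)$ consist of the vertices of $\mathcal V(X)$ with at least three double edges into $D(2X)$. In the absence of errors, the last stage matches all these sets.

Suppose that $|D(2X)|\ge|\mathcal V(2X)|/2$. Each vertex of $\mathcal V(X)$ then has on average at least $cX^{1-\tau}$ double edges into $D(2X)$. If $X$ exceeds a suitable constant, these vertices join $D(X)$ independently with probability at least $3/4$. So $|D(X)|\ge|\mathcal V(X)|/2$, except with probability $\exp(-n^{1-o(1)})$. Iterating down to a constant $X$ gives $c_*n$ good pairs. ∎

### B. Amplification

The following step is used both for amplifying and for climbing.

**Lemma 4.** *Let $1\le r\le1/\delta$, and let $S\subseteq\mathcal V(W)$ be a fresh set of size $m\ge2r$. Let $X$ be a power of two with $\log^5n\le X\le n^{1/2-\delta}$ and $mWX=o(n)$. Suppose that at most $n^{8\delta}$ vertices are matched, and put*
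$$\lambda=nX^{-1-\tau}\,(mWX/n)^r .$$
*There is a constant $c_1>0$ such that the following hold for the unmatched vertices, except with probability*
$$e^{-c\lambda}+C\lambda^2m^{-r}+C\lambda X^{-\zeta}. \tag{10}$$

1. *At least $c_1\lambda$ vertices of $\mathcal V(X)$ have $r$ or more double edges into $S$.*
2. *No two distinct vertices of $\mathcal V(X)$ share $r$ groundtruth neighbors in $S$.*
3. *No vertex that is borderline for $X$ has $r$ groundtruth neighbors in $S$.*

*Proof.* By (1), $|\mathcal V(X)|\ge cn^{(1-\tau)/2}\gg n^{8\delta}$. Each unmatched vertex of $\mathcal V(X)$ independently has at least $r$ double edges into $S$ with probability $\Theta((mWX/n)^r)$. Chernoff's bound gives the first term of (10).

The expected number of violations of property 2 is at most $|\mathcal V(X)|^2m^r(4WX/L)^{2r}=O(\lambda^2m^{-r})$. By (2), the expected number of violations of property 3 is $O(\lambda X^{-\zeta})$. ∎

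A *round* lists the pairs of unmatched vertices in slice $[X,2X)$ that have at least $r$ marks from $S$. It matches a prescribed number of them, taking the smallest names first. On $\mathcal E$ and properties 1–3, the list consists exactly of the vertices counted in property 1. The round then agrees with the ideal run and produces a new fresh set.

**Proposition 4.** *Let $M$ exceed a sufficiently large constant. Suppose that a run without errors has matched $n^{o(1)}$ vertices, including a fresh set of $M$ vertices of $\mathcal V(W)$, where $W$ is known and*
$$n^{1/2-3\delta}\le W\le n^{1/2-\delta}. \tag{11}$$
*There is a continuation of resolution 1 such that the probability that this happens and the continuation then fails is $O(1/M)+o(1)$.*

*Proof.* Let the current fresh set have size $m$ and lie in $\mathcal V(W)$, with $W$ as in (11). If $mW\ge n^{1/2+\delta/2}$, we apply Proposition 3. Otherwise $m\le n^{7\delta/2}$, and we show that one round squares $m$.

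For real $X\in[n^{1/2-5\delta/2},n^{1/2-3\delta/2}]$, consider
$$f(X)=\frac{\log(nX^{-1-\tau}/m^2)}{\log(n/(mWX))}.$$
The numerator lies between $93\delta\log n$ and $\log n$, and it decreases by at most $2\delta\log n$ over the interval. The denominator lies between $\delta\log n$ and $6\delta\log n$, and it decreases by exactly $\delta\log n$. Thus $15\le f\le1/\delta$, and $f$ grows over the interval by a factor of at least $\frac65\cdot\frac{93}{95}>1.1$.

Hence $f$ takes an integer value $r$ at some point $X'$. For this $r$ we have $\lambda=m^2$ at $X'$. Since $\lambda$ is proportional to $X^{r-1-\tau}$, there is a power of two $X=\Theta(X')$ with $m^2\le c_1\lambda=O(m^2)$. This $X$ satisfies (11), and $mWX=O(n^{1-\delta})$.

By Lemma 4, the round produces a fresh set of $m^2$ vertices of $\mathcal V(X)$, except with probability
$$e^{-cm^2}+O(m^{4-r})+O(n^{7\delta-\zeta/3}).$$
There are $O(\log\log n)$ rounds, and they match $O(n^{7\delta})$ vertices in total. Since $r\ge15$ and $\zeta/3>7\delta$, the failure probabilities sum to $O(1/M)+o(1)$. ∎

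**Corollary 1 (chosen seeds).** *If the seeds may be chosen according to their degree in $\mathcal G_1$, then any $a_0\to\infty$ allows a percolation algorithm of resolution 1 to succeed w.h.p.*

*Proof.* We may assume $a_0\le\log n$. Let $W$ be the largest power of two below $n^{1/2-2\delta}$. Choose the $a_0$ smallest names with $\hat w\in[W,2W)$. Names are independent of the graph, and the borderline vertices number $O(W^{-\zeta}|\mathcal V(W)|)$. So w.h.p. the chosen seeds are the $a_0$ smallest names in $\mathcal V(W)$, which form a fresh set. Apply Proposition 4. ∎

### C. Climbing with bounded resolution

Both climbing procedures start in the same way. Assume $a_0\to\infty$. By ignoring seeds, assume also $a_0=n^{o(1)}$. Let $K$ be the least integer with
$$\tau^K(\tfrac12-2\delta)\log n\le\tfrac14\log a_0 .$$
Let $X_0$ be the largest power of two whose logarithm is at most the left-hand side. Then
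$$K=O(\log\log n),\qquad \log X_0=\Theta(\log a_0),\qquad \tau^{-K}\log X_0=\big(\tfrac12-2\delta-o(1)\big)\log n. \tag{12}$$

Given $m_0\le X_0^\delta$, put the seeds in random order. Keep the first $m_0$ that have $\hat w\in[X_0,2X_0)$ in $\mathcal G_1$, and ignore the others. The ideal run keeps the first $m_0$ seeds in $\mathcal V(X_0)$.

These choices agree w.h.p. To see this, let $\varphi=|\mathcal V(X_0)|/n$. By Markov's inequality, the ideal choice is w.h.p. completed within the first $m_0X_0^{\zeta/4}/\varphi\le a_0$ seeds. By (2) and (3), each seed is misclassified with probability $O(\varphi X_0^{-\zeta})$. A union bound gives $O(X_0^{\delta-3\zeta/4})=o(1)$.

**Proposition 5.** *Let $x$ be a sufficiently large constant and $a_0=\lceil\exp(x(\log n)^\theta)\rceil$. Then $F_1\le\exp(-cx^{1/(1-\theta)})+o(1)$.*

*Proof.* Put $M=\lfloor X_0^{\delta/(3\cdot2^K)}\rfloor$. As in (6), $2^{-K}\log X_0=\Theta(x^{1/(1-\theta)})$, so $M\ge\exp(cx^{1/(1-\theta)})$. Define population sizes by
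$$m_{K-j}=M^{3\cdot2^j-j-2},\qquad 0\le j\le K.$$
They satisfy
$$m_0\le X_0^\delta,\qquad m_K=M,\qquad m_{k+1}^2/m_k=M^{-(K-k)}.$$

Round $k$ starts from a fresh set of $m_k$ vertices of $\mathcal V(X_k)$. It uses $r=1$ and matches $m_{k+1}$ vertices of $\mathcal V(X_{k+1})$. Here $\lambda=m_kX_kX_{k+1}^{-\tau}$, and we take for $X_{k+1}$ the largest power of two with $c_1\lambda\ge m_{k+1}$. Then $\lambda=\Theta(m_{k+1})$ and
$$\tau\log X_{k+1}=\log X_k+\log(m_k/m_{k+1})+O(1).$$
Multiplying by $\tau^k$ and summing gives
$$\log X_0-O(1)\le\tau^k\log X_k\le(1+\delta)\log X_0+O(1).$$

By (12), we have $\log^5 n\le X_0\le X_k\le n^{1/2-\delta}$ for all $k\le K$, and $X_K$ satisfies (11). Since also $m_k=n^{o(1)}$, Lemma 4 applies in every round. The total failure probability is at most
$$\sum_{k<K}\Big(e^{-cm_{k+1}}+CM^{-(K-k)}+CX_0^{\delta-\zeta}\Big)=O(1/M)+o(1).$$
Proposition 4 completes the proof. ∎

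Since $F_R\le F_1$, this finishes the proof of Theorem 1.

### D. Climbing with thin slices

With thin slices, a single chain of friends can be followed all the way to the hubs.

**Proposition 6.** *If $R/\log\log n\to\infty$ and $a_0\to\infty$, then $F_R\to0$.*

*Proof.* Use the boundaries $2^{j/\lfloor R/2\rfloor}$, $j\ge0$. They have resolution $R$ and include the powers of two. Let $\tilde w$ denote the lower endpoint of the slice of a vertex. When $\hat w\ge1$, we have $0\le\log(\hat w/\tilde w)\le2/R$.

Fix a large integer $M$. Start as in Section V-C with $m_0=1$, and call the selected seed $z_0$. Put
$$\xi_k=\tau^{-k}\log X_0,\qquad Y_k=e^{\xi_{k+1}/2},\qquad \eta_k=\frac1R+Y_k^{-\zeta},\qquad t_k=e^{k+\sqrt{\xi_0}} .$$
Let $h_k=1$ for $k<K-1$, and $h_{K-1}=M^2$.

In step $k$, call a pair $[u,v]$ of unmatched vertices *close* if it is marked by $z_k$ and its two values of $\tilde w$ are positive and within a factor $e^{4\eta_k}$. The algorithm matches the $h_k$ close pairs with the largest $\tilde w(u)$.

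The ideal run instead takes the $h_k$ heaviest unmatched vertices joined to $z_k$ by a double edge. Let $y$ be the lightest of them. If $k<K-1$, then $z_{k+1}=y$.

Write $w$ for the weight of $z_k$, and put $\mu(X)=wX^{-\tau}$. We maintain that $\log w=(1+o(1))\xi_k$, uniformly in $k$. Below, "neighbor" means an unmatched groundtruth neighbor of $z_k$. The expected number of neighbors of weight at least $X$ is $O(\mu(X))$. For $w_*\le X\le n^{1/2-\delta}$, the expected number joined by a double edge is $\Theta(\mu(X))$. We require three events.

*(A) Each selected vertex $j$ has $1/t_k\le\mu(w_j)\le t_k$.*

By Markov's and Chernoff's inequalities, (A) fails with probability $O_M(1/t_k)$. If (A) holds up to step $k$, then each vertex $j$ selected in that step satisfies
$$|\tau^{k+1}\log w_j-\xi_0|\le\log2+\sum_{i\le k}\tau^i\log t_i=o(\xi_0).$$
This maintains the estimate on the weights, and it gives $w_y\ge16Y_k$.

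*(B) No two neighbors of weight at least $w_y/2$ have weights within a factor $e^{10\eta_k}$.*

Suppose that (A) holds and that two neighbors violate (B). The lighter one lies in some $\mathcal V(X)$ with $X\ge Y_k$. By (2), the expected number of pairs of neighbors with such close weights, and with the lighter one in $\mathcal V(X)$, is $O(\eta_k\mu(X)^2)$.

Both weights are below $4X$, and so is $w_y$. Hence fewer than $h_k$ vertices of weight at least $4X$ are joined to $z_k$ by a double edge. This event is independent of the two edges in question and has probability $O_M(e^{-c\mu(X)})$. Summing over the powers of two, (A) holds and (B) fails with probability
$$O_M\Big(\eta_k\sum_X\mu(X)^2e^{-c\mu(X)}\Big)=O_M(\eta_k).$$

*(C) Every neighbor $j$ has $|\hat w_j-w_j|\le2\max(w_j,Y_k)^{2/3}$ in both graphs.*

Only $k+1=o(Y_k^{2/3})$ potential edges at $j$ have been exposed. Resampling them changes its degree by at most $k+1$, so (3) applies. Since $w\le Y_k^2$, event (C) fails with probability $O(Y_k^2e^{-cY_k^{1/3}})$.

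We now check that the two runs agree under (A)–(C). A neighbor $j$ of weight at least $Y_k$ has $\tilde w$ within a factor $e^{2\eta_k}$ of $w_j$. Any other neighbor has $\tilde w\le2Y_k$. Thus all the ideal pairs are close and have $\tilde w(u)\ge e^{-2\eta_k}w_y$.

Conversely, take any close pair with $\tilde w(u)\ge e^{-2\eta_k}w_y$. Its two vertices have weights at least $w_y/2$ and within a factor $e^{8\eta_k}$ of each other. By (B), the pair is good. Also by (B), ordering such pairs by $\tilde w(u)$ is the same as ordering them by weight. So the algorithm selects exactly the ideal pairs.

Over all steps, the failure probabilities sum to $O_M(K/R)+o(1)=o(1)$.

By (12), the $M^2$ vertices selected in the last step have weight $n^{1/2-2\delta+o(1)}$. As in (A), except with probability $O(1/M)$, they all satisfy $M^{-3}\le\mu(w_j)\le M^3$. They then lie in $O(\log M)$ sets $\mathcal V(W)$, one of which contains at least $M$ of them. By (2), w.h.p. no neighbor in this weight range is borderline for a power of two. The algorithm can therefore select the same fresh set of size $M$ as the ideal run.

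Proposition 4 gives $F_R\le O(1/M)+o(1)$, and $M$ is arbitrary. ∎

This finishes the proof of Theorem 2.

### E. Matching without slices

**Proposition 7.** *If $a_0\gg n^{(1+\tau)/4}$, then $F_{\rm blind}\to0$.*

*Proof.* We may assume $a_0\le n^{(1+\tau)/4}\log n$. Take disjoint random sets of seeds $S'$ and $S''$, of sizes $\lfloor a_0/2\rfloor$ and $\lceil n^{\tau/2+6\delta}\rceil=o(a_0)$.

A uniform vertex has $\mathbb E w=O(1)$ and $\mathbb E w^{1+\tau}=O(\log n)$. Hence, w.h.p., each $Q\in\{S',S''\}$ satisfies
$$\sum_{i\in Q}w_i\le|Q|\log n,\qquad \sum_{i\in Q}w_i^2\le\Big(\sum_{i\in Q}w_i^{1+\tau}\Big)^{\frac2{1+\tau}}\le|Q|^{\frac{2}{1+\tau}}\,n^{o(1)} .$$
Condition on seed sets with these properties. All their weights are at most $n^{1/4+o(1)}$.

*Finding one hub.* Match all pairs that have at least two marks from $S'$. The expected number of bad ones is at most
$$\Big(\sum_{i\in S'}w_i^2\Big)^2\Delta^2\le n^{-\tau+o(1)} .$$
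The expected number of good ones is at most $(\sum_{i\in S'}w_i)^2\Delta=O(\log^4n)$.

Let $H$ be the power of two in $(w_1/8,w_1/4]$. Each vertex of $\mathcal V(H)$ independently has at least two double edges into $S'$ with probability at least $ca_0^2/n$. The expected number of such vertices is at least $ca_0^2n^{-(1+\tau)/2}\to\infty$, so w.h.p. one exists.

The expected number of vertices borderline for $H$ that have two neighbors in $S'$ is $O(H^{-\zeta}\log^4n)=o(1)$. Degrees of matched vertices are visible, so the algorithm can select a fresh vertex $z\in\mathcal V(H)$.

*Finding many heavy vertices.* Next, match all pairs that are marked both by $z$ and by a member of $S''$. The expected number of bad ones is at most
$$w_z^2\,\Delta^2\sum_{i\in S''}w_i^2\le n^{(12\delta-\tau^2)/(1+\tau)+o(1)}=o(1).$$

Let $W$ be the largest power of two below $n^{1/2-2\delta}$. Each unmatched vertex of $\mathcal V(W)$ independently receives both marks with probability at least $c\,(W/\sqrt n)(|S''|W/n)$. The expected number of such vertices is at least $c|S''|W^{1-\tau}n^{-1/2}\ge cn^{4\delta}$. So w.h.p. they form a fresh set $S$ of size at least $n^{3\delta}$.

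The expected number of vertices borderline for $W$ that receive both marks is at most $n^{6\delta+o(1)}W^{-\zeta}=o(1)$. The algorithm therefore recognizes $S$ from the degrees of the vertices it has just matched. Proposition 3 completes the proof. ∎

Propositions 2 and 7 prove Theorem 3.

## VI. Conclusions

We determined how many uniformly distributed seeds error-free percolation algorithms need on sparse scale-free Chung–Lu graphs with maximum expected degree $\Theta(\sqrt n)$. For the slices used by DDM, the critical scale is $\exp(\Theta((\log n)^\theta))$. The transition is not sharp: for every sufficiently large constant in the exponent, the optimal failure probability stays bounded away from both zero and one. The exponent $\theta$ persists for every resolution $o(\log\log n)$. For resolution $\omega(\log\log n)$, any diverging number of seeds is enough.

The lower bounds concern the algorithms of Definition 2. They are not a privacy guarantee against an attacker who inspects the friend lists of unmatched users. We have not optimized the matched fraction $c_*$, and we leave open the window $R=\Theta(\log\log n)$.

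## Appendix: On the accuracy of the forest approximation

*Proof of Lemma 1.* Sampling the seeds with replacement changes their law by $O(a_0^2/n)$ in total variation. This is $O(\Lambda^2\Delta)$, because $\Delta\ge1/n$.

In $\mathcal F_n$, a node of type $i$ has an independent $\mathrm{Poisson}(\sigma w_iw_j/L)$ number of children of each type $j$. When $i$ is opened, couple these variables with the unexposed edge indicators at $i$. Each coupled pair differs with probability at most $p_{ij}^2$.

Declare failure if some coupled pair differs, or if a child has a type that has already been discovered. Until failure, the two runs agree. Opening $i$ causes failure with conditional probability at most $w_i^2\Delta+w_iD/L$, where $D$ is the total weight discovered so far.

In the forest, opening $i$ increases $D$ by at most $w_iL\Delta$ in expectation. If anything is opened, the seeds have total weight at most $\Lambda$. Thus the final value of $D$, taken as zero when nothing is opened, has mean at most $\Lambda+\Lambda L\Delta$. Summing over the steps, the failure probability is at most
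$$\Lambda^2\Delta+\frac{\Lambda(\Lambda+\Lambda L\Delta)}{L}=O(\Lambda^2\Delta).\qquad∎$$

*Proof of Lemma 2.* We first compare $\mathcal F_n$ with $\mathcal F$. Let $U$ be uniform on $(0,1)$, and put $\omega=w_*U^{-1/(1+\tau)}$ and $I=\lceil nU\rceil$. Then $\omega\ge w_I$ and
$$\mathbb E(\omega-w_I)\le w_*\int_0^{(i_0+1)/n}u^{-1/(1+\tau)}\,du=O(n^{-\tau/2}).$$
This bounds the total variation distance between the offspring laws at the roots. For the size-biased laws and any $y\ge1$, the distance is at most
$$C\,\mathbb E\big[(\omega-w_I)+\omega\min(1,\omega-w_I)\big]\le C\big(yn^{-\tau/2}+y^{-\tau}\big).$$
Taking $y=n^{\tau/4}$ gives $O(n^{-\tau^2/4})$.

Let $n'=n^{\tau^2/10}$. The breadth-first explorations of the first $n'$ nodes of $\mathcal F_n$ and $\mathcal F$ can therefore be coupled to agree w.h.p. In $\mathcal F_n$, these nodes all have weight at most $n^{1/8}$, except with probability $O(n'n^{-\tau/8})=o(1)$. Apply Lemma 1 with $\Lambda=n'n^{1/8}$, for which $\Lambda^2\Delta=o(1)$. It couples the same exploration with the one in the graph.

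It remains to bound the growth of $\mathcal F$. Put $y_0=A$ and $y_{g+1}=(2^gAy_g)^{1/\tau}$. By (4), an offspring number $Z$ satisfies $\mathbb E\min(Z,y)\le Cy^{1-\tau}$. Suppose that generation $g$ has at most $y_g$ nodes. By Markov's inequality applied to the truncated offspring numbers, generation $g+1$ has more than $y_{g+1}$ nodes with probability at most
$$Cy_g\,y_{g+1}^{-\tau}=C2^{-g}/A .$$
These probabilities sum to $o(1)$.

Finally, $\log y_g\le C\tau^{-g}\log A$ and $\sum_{j\le g}y_j\le2y_g$. So we can choose $g_1$ of the stated form with $2y_{g_1}\le n'<\sqrt n$. ∎
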